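# Hierarchical Clustering with ε Overlap: Constant Approximation, Nearly Linear Time and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Small-Set Expansion Hypothesis, no polynomial-time algorithm finds a cluster tree whose Dasgupta cost is within a constant factor of the optimum. We show that any fixed positive amount of overlap removes this barrier. For every weighted graph on $n$ vertices and every $\epsilon\in(0,1]$, we compute in nearly linear time a hierarchical overlapping clustering with at most $\epsilon n$ extra memberships on each level. Its expected cost, in the sense of Pan, Chen, Long and Fan, is $O(1/\epsilon)$ times that of the optimal tree, for every choice of belonging factors. A second algorithm chooses its own belonging factors, and bounds both the width and the overlap on every antichain. Under the same hypothesis, the factor $1/\epsilon$ is optimal for polynomial-time algorithms in both settings.

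## 1. Introduction

Pan et al. (2025) introduced a cost function for hierarchical overlapping clustering (HOC) on graphs. It replaces the cluster tree by a directed acyclic graph, and agrees on trees with the cost of Dasgupta (2016). They approximate the dual objective within a constant. For the cost itself, their guarantee covers two clusters and depends on the ratio of maximum to average degree. Their scalable variant is a heuristic, which they compare experimentally with a tree algorithm to see whether overlap pays.

We determine how much it pays. For trees, the best known approximation factor is $O(\sqrt{\log n})$, and the Small-Set Expansion Hypothesis (SSEH) rules out every constant. If an $\epsilon$ fraction of the vertices may be shared, the best factor achievable against the optimal tree is $\Theta(1/\epsilon)$. Our results are the following.

(1) **Constant approximation.** We construct an HOC graph with overlap $\epsilon$ on each level and cost $O(1/\epsilon)$ times the Dasgupta optimum (Theorem 3.1). The bound holds for all belonging factors, including the uniform ones used by Pan et al. It also holds against every overlapping hierarchy whose clusters are intervals of one linear order. With chosen belonging factors, we can bound the overlap on all antichains, and meet a width bound $k$ at an additive cost (Theorem 3.6).

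(2) **Scalability.** Both algorithms run in expected nearly linear time on arbitrary weighted graphs. In the same time we can compute two ordinary trees that achieve a constant factor when each edge uses the better one (Corollary 3.7).

(3) **Optimality.** Under SSEH, overlap $\epsilon$ forces a factor $\Omega(1/\epsilon)$ in polynomial time, whatever the belonging factors (Theorem 4.1).

### 1.1. Related work

**Hierarchical graph clustering.** Dasgupta (2016) obtained the factor $O(\log^{1.5}n)$. It was improved to $O(\log n)$ by Roy & Pokutta (2016), and to $O(\sqrt{\log n})$ by Charikar & Chatziafratis (2017) and Cohen-Addad et al. (2019). Constant factors are known for restricted inputs, such as well-clustered graphs (Manghiuc & Sun, 2021; Laenen et al., 2023) and semi-random models (Cohen-Addad et al., 2024). Charikar & Chatziafratis derive hardness for trees from a theorem of Raghavendra et al. (2012). Our lower bound adapts their argument to overlap.

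**Overlapping graph clustering.** Orecchia et al. (2022) give a logarithmic approximation for overlapping bipartition. The closest earlier work is that of Makarychev et al. (2024). They show that, for flat partitions, buffers of relative size $\epsilon$ replace the square-root loss in Cheeger's inequality by a factor $1/\epsilon$. We use this idea for individual splits.

Direct recursion does not give our result. Overlap $\epsilon$ at each of $\Theta(\log n)$ levels can compound to $n^{\Theta(\epsilon)}$ memberships per vertex. Reducing it to $\epsilon/\log n$ gives a factor $O(\log n/\epsilon)$, which is worse than what trees already achieve. Our main construction merges duplicated regions again on lower levels, using the fact that a cluster may have several parents.

**Other ingredients.** Our bipartition routine adapts the heat-kernel algorithm of Orecchia et al. (2012). Our sparsification step is a smoothed form of rounding by exponential clocks (Buchbinder et al., 2013). Hierarchies of intervals are the pyramids of Diday (1986).

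## 2. Cost and overlap of HOC graphs

**Preliminaries.** Let $G=(V,E,w)$ have $n\ge2$ vertices, $m$ edges and positive weights of total $w(E)$. For a scalar or vector function $f$ on the vertices of a weighted graph $F$, let
$$\mathcal E_F(f)=\sum_{uv\in E(F)}w_F(u,v)\|f(u)-f(v)\|^2 .$$
Running times count operations on reals, and $\tilde O$ hides powers of $\log n$. All implicit constants are absolute.

**Definition 2.1** (HOC graph and cost; Pan et al., 2025)**.** An HOC graph $D$ is a directed acyclic graph with arcs from children to parents. It has a single sink, the root. Its sources, the leaves, are the vertices of $G$. The parents of each node are pairwise incomparable under reachability.

Let $V(X)$ be the set of leaves below $X$, and call $|V(X)|$ the size of $X$. Different nodes may have the same leaf set. The *width* is the largest cardinality of an antichain of non-leaf nodes. A node is a *minimal common ancestor* (MCA) of $u,v$ if it contains both and none of its children does. Let $M_{uv}$ be the set of MCAs.

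*Belonging factors* give each non-root node a probability distribution on its parents. Let $\alpha_{v,X}$ be the probability that the resulting upward walk from $v$ visits $X$. The cost is
$$H^D(G)=\sum_{uv\in E}w(u,v)\sum_{X\in M_{uv}}\beta^X_{uv}|V(X)|,\qquad \beta^X_{uv}=\frac{\alpha_{u,X}\alpha_{v,X}}{\sum_{Y\in M_{uv}}\alpha_{u,Y}\alpha_{v,Y}} .$$

Let $H^D_{\min}$ and $H^D_{\max}$ charge each edge for its smallest and largest MCA, respectively. Then $H^D_{\min}\le H^D\le H^D_{\max}$ whenever $H^D$ is defined. On trees all three equal Dasgupta's cost, whose minimum we denote by $\mathrm{OPT}(G)$.

**Definition 2.2** (overlap)**.** An HOC graph is *layered* if its nodes are divided into levels, with the root as level $0$ and the leaves as the last level, and every arc goes from a level to the preceding one. It has *level overlap* at most $\epsilon$ if every level $\mathcal A$ satisfies
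$$\sum_{X\in\mathcal A}|V(X)|\le(1+\epsilon)n .$$
An arbitrary HOC graph has *antichain overlap* at most $\epsilon$ if every antichain $\mathcal A$ satisfies this inequality.

Every level covers $V$. So level overlap $\epsilon$ means that each level is a flat clustering with at most $\epsilon n$ extra memberships.

Our benchmark is the minimum linear arrangement. Fix a bijection $\pi:V\to[n]$ minimizing $\sum_e w(e)\pi_e$, where $\pi_{uv}=|\pi(u)-\pi(v)|$. Call this minimum $\mathrm{MLA}(G)$.

*Property* 2.3. If all clusters of $D$ are intervals of one linear order, then $\mathrm{MLA}(G)\le H^D_{\min}(G)$. In particular, $w(E)\le\mathrm{MLA}(G)\le\mathrm{OPT}(G)$.

Indeed, an interval containing $u$ and $v$ contains everything between them, and the clusters of a tree are intervals of its leaf order.

*Property* 2.4. If positive numbers $s_i$ satisfy $s_{i+1}\le(1-c)s_i$, then $\sum_i s_i\min\{1,d^2/s_i^2\}\le 2d/c$ for all $d>0$.

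To see this, sum the terms with $s_i\le d$ and those with $s_i>d$ as two geometric series.

## 3. Algorithms for HOC with small overlap

**Theorem 3.1.** *For every weighted graph $G$ and every $\epsilon\in(0,1]$, Algorithm 1 runs in expected time $\tilde O(m+n)$. It outputs a layered HOC graph $D$ with $O(\log n)$ levels and level overlap at most $\epsilon$, such that*
$$\mathbb E\,H^D_{\max}(G)\le O(1/\epsilon)\cdot\mathrm{MLA}(G)\le O(1/\epsilon)\cdot\mathrm{OPT}(G).$$

We first embed the graph at every scale so that the squared edge lengths can be charged to $\mathrm{MLA}(G)$. A random cut separates an edge of length $\Delta$ with probability about $\Delta$. With an overlap of width $\delta$, this probability drops to $O(\Delta^2/\delta)$. On lower levels, clusters are smaller and losing an edge is cheaper. We can therefore shrink each old overlap geometrically, which keeps both the total overlap and the total cost bounded.

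### 3.1. Soft bipartitions and embeddings

For a weighted graph $F$ on $N$ vertices, let $\Psi(F)=\min_\sigma\mathcal E_F(\sigma)/N^2$, where $\sigma$ ranges over bijections from $V(F)$ to $[N]$. If $V(F)\subseteq V$, ordering $V(F)$ by $\pi$ gives
$$\Psi(F)\le\sum_{e\in E(F)}w_F(e)\min\{1,\pi_e^2/N^2\}.\tag{1}$$

The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 3.2** (soft bipartition)**.** *There is a constant $c\in(0,1/2)$ with the following property. Given $F$ with $N\ge2$, one can compute in time $\tilde O(N+|E(F)|)$ a random $f:V(F)\to[0,1]$ with $\mathbb E\,\mathcal E_F(f)=O(\Psi(F))$. Each of the values $0$ and $1$ is always taken on at least $cN$ vertices.*

**Lemma 3.3** (sparsification)**.** *There is a random map $Y$ from nonnegative unit vectors to nonnegative unit vectors such that, for all $x,x'$,*
$$\operatorname{supp}Y(x)\subseteq\operatorname{supp}x,\qquad \mathbb E|\operatorname{supp}Y(x)|\le4,\qquad \mathbb E\|Y(x)-Y(x')\|^2\le160\|x-x'\|^2 .$$
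*It uses one random number per coordinate and is evaluated in time $O(|\operatorname{supp}x|)$.*

Put $\rho=400$, $h=\lceil\log_\rho n\rceil$ and $s_i=\rho^{h-i}$.

**Proposition 3.4.** *In expected time $\tilde O(m+n)$ one can compute unit vectors $x^i_v$, for $v\in V$ and $0\le i\le h$, each of expected support $O(1)$, such that:*

*(a) all $x^0_v$ are equal;*

*(b) for all $u$ and $i$, at most $4s_i$ vertices $z$ satisfy $\|x^i_u-x^i_z\|<1$;*

*(c) $\mathbb E\sum_i s_i\,\mathcal E_G(x^i)=O(\mathrm{MLA}(G))$.*

*Proof.* The vectors will be nonnegative, and each coordinate of $x^i$ will be nonzero on at most $s_i$ vertices. This implies (b), since Cauchy–Schwarz gives
$$\sum_z\langle x^i_u,x^i_z\rangle^2\le\sum_z\ \sum_{S\in\operatorname{supp}x^i_z}x^i_u(S)^2\le s_i ,$$
and distance below $1$ means inner product above $1/2$.

Start with the one-dimensional vectors $x^0_v=1$. To obtain $x^i$, set $x=x^{i-1}$ and proceed in rounds. In one round, treat every coordinate $S$ that is nonzero on more than $s_i$ vertices as follows. Form the graph $F_S$ on those vertices, with weights $w(u,v)x_u(S)x_v(S)$. Obtain $f_S$ from Lemma 3.2, and replace coordinate $S$ by the pair
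$$x_v(S)\cos\big(\tfrac\pi2f_S(v)\big),\qquad x_v(S)\sin\big(\tfrac\pi2f_S(v)\big).$$
Norms are preserved. Each new coordinate is nonzero on at most a $1-c$ fraction of $V(F_S)$. So no coordinate is too large after $O(1)$ rounds. Then put $x^i_v=Y(x_v)$, using one fresh map $Y$ for all vertices.

A round increases $\|x_u-x_v\|^2$ by
$$2\sum_Sx_u(S)x_v(S)\Big(1-\cos\tfrac\pi2\big(f_S(u)-f_S(v)\big)\Big).$$
It therefore increases $\mathcal E_G(x)$ by at most $\frac{\pi^2}{4}\sum_S\mathcal E_{F_S}(f_S)$. By (1) and $\sum_Sx_u(S)x_v(S)\le1$, the expected increase is $O(\Phi_i)$, where $\Phi_i=\sum_ew(e)\min\{1,\pi_e^2/s_i^2\}$.

Write $e_i=\mathbb E\,\mathcal E_G(x^i)$. Lemma 3.3 now gives
$$s_ie_i\le\tfrac{160}{400}s_{i-1}e_{i-1}+O(s_i\Phi_i),\qquad e_0=0 .$$
Summing over $i$ and applying Property 2.4 proves (c).

A round at most doubles the support of a vector, so every vector has expected support $O(1)$ throughout. Hence the graphs $F_S$ of one round can be built in expected time $O(m+n)$. There are $O(\log n)$ rounds. ∎

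### 3.2. An algorithm for arbitrary belonging factors

Let $\delta=\epsilon/16$. We define covers of the real line whose overlaps are the stages of a Cantor set.

The *stage-$0$ zones* are $[a,a+\delta)$ for $a\in\mathbb Z$. Each stage-$j$ zone $[p,q)$ contains two stage-$(j+1)$ zones, $[p,p+\delta')$ and $[q-\delta',q)$, where $\delta'=\delta8^{-(j+1)}$. Thus each period has $2^j$ stage-$j$ zones, of total length $\delta4^{-j}$.

For consecutive stage-$j$ zones $[p,q)$ and $[p',q')$, call $[p,q')$ a *stage-$j$ interval*. Its length is below $2$. It is the union of the three stage-$(j+1)$ intervals
$$[p,q),\qquad[q-\delta',p'+\delta'),\qquad[p',q'),$$
and every stage-$(j+1)$ interval arises in this way. In particular, the overlap of two neighboring intervals becomes their common child. We regard $\mathbb R$ as the only interval of stage $-1$.

Let $\nu_j(a)$ be the number of stage-$j$ intervals containing $a$. It is $2$ on stage-$j$ zones and $1$ elsewhere.

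**Lemma 3.5.** *Let $a\le b$ and $j\ge0$.*

*(a) Suppose $a,b$ lie in a stage-$(j-1)$ interval $I$, and $[a,b]$ contains no stage-$j$ zone. Then some stage-$j$ interval $J\subseteq I$ contains both.*

*(b) For $\zeta$ uniform in $[0,1)$, the probability that $[a+\zeta,b+\zeta]$ contains a stage-$j$ zone is at most $16^j(b-a)^2/\delta$.*

*Proof.* For (a), take the rightmost stage-$j$ interval $J\subseteq I$ that starts at or before $a$. If $b\notin J$, there is a next such interval in $I$, and it starts after $a$. The zone shared by these two intervals then lies in $[a,b]$, a contradiction.

For (b), the probability is zero if $b-a<\delta8^{-j}$. Otherwise it is at most $2^j(b-a)\le16^j(b-a)^2/\delta$. ∎

---

**Algorithm 1** Layered HOC with overlap $\epsilon$

1. Compute the vectors of Proposition 3.4.
2. For $i=1,\dots,h$, draw a standard Gaussian vector $g_i$ and a uniform $\zeta_i\in[0,1)$. Set
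$$\phi_i(v)=8\rho\langle g_i,x^i_v\rangle+\zeta_i,\qquad m_{t,i}(v)=\prod_{l=1}^i\nu_{t-l}(\phi_l(v))\quad(i\le t\le h),$$
with $m_{t,0}=1$. Redraw $(g_i,\zeta_i)$ until, for all $t=i,\dots,h$,
$$\sum_vm_{t,i}(v)\le(1+4\delta2^{i-t})\sum_vm_{t,i-1}(v).\tag{2}$$
3. For $0\le t\le h$, consider the tuples $(I_1,\dots,I_t)$ in which $I_i$ is a stage-$(t-i)$ interval. The *cell* of a tuple is $\{v:\phi_i(v)\in I_i\text{ for all }i\le t\}$. Level $t$ consists of the tuples with nonempty cells.
4. Make $(J_1,\dots,J_{t+1})$ a child of $(I_1,\dots,I_t)$ whenever $J_i\subseteq I_i$ for all $i\le t$. Attach each leaf to the level-$h$ nodes whose cells contain it.

---

*Proof of Theorem 3.1.* Every non-root node has a parent. By Lemma 3.5(a) with $a=b$, each cell is the union of the cells of its children. So $D$ is a layered HOC graph, and $V(X)$ is the cell of $X$. Fix the vectors from step 1.

**Overlap.** Let $\Pr_0$ refer to independent draws of $(g_i,\zeta_i)$ without rejection. In one draw, the expected increase from $\sum_vm_{t,i-1}(v)$ to $\sum_vm_{t,i}(v)$ is a $\delta4^{i-t}$ fraction. By Markov's inequality, a draw is rejected with probability at most $\sum_{j\ge0}2^{-j}/4=1/2$. By (2), level $t$ has total size
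$$\sum_vm_{t,t}(v)\le n\prod_{j\ge0}(1+4\delta2^{-j})\le ne^{8\delta}\le(1+\epsilon)n .$$

Given the past, an accepted draw has density at most $2$ with respect to $\Pr_0$. Hence, for any index set $I$ and events $A_i$ depending only on $\phi_i$,
$$\Pr\Big[\bigcap_{i\in I}A_i\Big]\le\prod_{i\in I}2\Pr\nolimits_0[A_i].\tag{3}$$

**Cluster sizes.** Define
$$N_t(u)=\{z:|\phi_l(z)-\phi_l(u)|<2\text{ for all }1\le l\le t\}.$$
Every cell on level $t$ or deeper that contains $u$ is a subset of $N_t(u)$. If $\|x^l_z-x^l_u\|\ge1$, the bound on the Gaussian density gives
$$2\Pr\nolimits_0\big[|\phi_l(z)-\phi_l(u)|<2\big]\le\frac{8}{8\rho\sqrt{2\pi}}\le\frac1{2\rho}.$$
Group the vertices $z$ by the last $l\in\{0,\dots,t\}$ with $\|x^l_z-x^l_u\|<1$. Group $l$ has at most $4s_l$ vertices, so (3) gives
$$\mathbb E|N_t(u)|\le\sum_{l=0}^t4s_l(2\rho)^{l-t}\le8s_t.\tag{4}$$
Now let $A$ depend on a single $\phi_i$. In the same calculation, drop the constraint with index $i$, if present, and impose $A$ instead. Dropping it loses at most a factor $2\rho$, so
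$$\mathbb E\big[\mathbf 1_A|N_t(u)|\big]\le32\rho\,s_t\Pr\nolimits_0[A].\tag{5}$$

**Cost.** Fix an edge $e=uv$, and put $\ell_i=\|x^i_u-x^i_v\|^2$. Let $A_{i,j}$ be the event that the segment between $\phi_i(u)$ and $\phi_i(v)$ contains a stage-$j$ zone. By Lemma 3.5(b),
$$\Pr\nolimits_0[A_{i,j}]\le(8\rho)^2\,16^j\ell_i/\delta .$$
Let $t_e$ be the least $t<h$ for which $A_{i,t+1-i}$ occurs for some $1\le i\le t+1$. Put $t_e=h$ if there is no such $t$.

Apply Lemma 3.5(a) in each coordinate. It shows that a common ancestor of $u,v$ on a level $t<t_e$ has a child containing both. So *every* MCA of $e$ is on level $t_e$ or deeper, and is a subset of $N(e):=N_{t_e}(u)$. By (4) and (5),
$$\mathbb E|N(e)|\le8+\sum_{i=1}^h\sum_{j=0}^{h-i}32\rho\,s_{i+j-1}\frac{(8\rho)^2\,16^j\ell_i}{\delta}=8+O\Big(\frac1\epsilon\sum_is_i\ell_i\Big),$$
because $s_{i+j-1}=s_i\rho^{1-j}$ and $\rho>16$. Sum over the edges and average over step 1. Proposition 3.4(c) and Property 2.3 give
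$$\mathbb E\,H^D_{\max}(G)\le\mathbb E\sum_ew(e)|N(e)|=O(\mathrm{MLA}(G)/\epsilon).\tag{6}$$

**Time complexity.** Step 2 makes $O(h)$ draws in expectation. Step 3 lists at most $2n$ memberships per level and groups them by sorting.

To find the parents of a node on level $t+1$, choose one of its vertices and inspect the level-$t$ cells containing that vertex. This takes at most $\sum_vm_{t,t}(v)m_{t+1,t+1}(v)$ inspections. In each product, coordinate $t+1$ contributes at most $2$. A coordinate $i\le t$ contributes at most $4$, and contributes $1$ unless $\phi_i(v)$ lies in a stage-$(t-i)$ zone. Given the past, this has probability at most $2\delta4^{i-t}$. So each product has expectation $O(1)$, and the expected total time is $\tilde O(m+n)$. ∎

### 3.3. An algorithm for $k$-HOC

Pan et al. allow the belonging factors to be assigned freely. Using this freedom, a recursive bipartition controls both the width and all antichains. The vertices near each cut are kept as guests along a single downward path.

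---

**Algorithm 2** HOC with width $k$ and antichain overlap $\epsilon$

1. Build a binary tree $T$ of vertex sets, starting from $V$. Split a set $A$ whenever $|A|>n/(ck)$. Call unsplit sets *bottom nodes*.
2. To split $A$, obtain $f$ from Lemma 3.2 on $G[A]$. Draw $\theta\in(0,1)$ uniformly until
$$|\{v\in A:|f(v)-\theta|\le r\}|\le8r|A|\quad\text{for all }r>0.\tag{7}$$
The children are $A_0=\{f<\theta\}$ and $A_1=\{f>\theta\}$.
3. The *path of $A$* starts at $A_0$ and follows children with index $1$ to a bottom node. For $X$ on this path, let $\Gamma(X)$ be the $\lfloor\epsilon|X|\rfloor$ vertices of $A$ with smallest $|f(v)-\theta|$, breaking ties consistently. A node lies on at most one path. Put $\Gamma(X)=\emptyset$ if it lies on none.
4. Put $V(X)=X\cup\Gamma(X)$. Attach each leaf $v$ to the minimal nodes $X$ of $T$ with $v\in V(X)$.
5. Put $\kappa(v,X)=0$ if $v\in X$. Otherwise let $B$ be the lowest ancestor of $X$ with $v\in B$, and put $\kappa(v,X)=2|B|$ if $v\in B_0$ and $\kappa(v,X)=|B_1|$ if $v\in B_1$. Give each parent $P$ of $v$ a belonging factor proportional to $n^{-4\kappa(v,P)}$, stored by its exponent.

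---

**Theorem 3.6.** *For $1\le k\le n$ and $\epsilon\in(0,1]$, Algorithm 2 runs in expected time $\tilde O(m+n)$. It outputs an HOC graph of width at most $k$ and antichain overlap at most $\epsilon$, with belonging factors such that*
$$\mathbb E\,H^D(G)=O\Big(\frac{\mathrm{MLA}(G)}\epsilon+\frac{n\,w(E)}k\Big).$$
*For $k=n$ this is $O(1/\epsilon)\cdot\mathrm{OPT}(G)$.*

The proof is in Appendix A.3. The very uneven factors of step 5 serve only to suppress large accidental MCAs.

**Remark.** Let $d_{\max}$ and $d_{\rm avg}$ be the maximum and average weighted degree. In any HOC graph of width $k$, the non-leaf nodes of size at most $s$ cover at most $ks$ vertices. They therefore cover edge weight at most $ksd_{\max}/2$. Taking $s=w(E)/(kd_{\max})$ shows that the additive term is $O(d_{\max}/d_{\rm avg})$ times the optimal width-$k$ cost. So for bounded $d_{\max}/d_{\rm avg}$, Algorithm 2 is within $O(1/\epsilon)$ of the best tree of width at most $k$.

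### 3.4. Two consequences

Both statements are proved in Appendix A.4. The first involves only ordinary trees. It is analogous to the use of shifted dyadic grids in Euclidean space.

**Corollary 3.7.** *In expected time $\tilde O(m+n)$ one can compute trees $T,T'$ such that*
$$\mathbb E\sum_{uv\in E}w(u,v)\min\big\{|V(u\vee_Tv)|,\ |V(u\vee_{T'}v)|\big\}=O(\mathrm{MLA}(G)),$$
*where $\vee$ denotes the least common ancestor.*

The second shows that more overlap removes the constant as well.

**Corollary 3.8.** *For an integer $q\ge2$, one can compute in expected time $\tilde O(m+qn)$ a layered HOC graph with $O(\log n)$ levels, each of total size at most $2qn$, such that*
$$\mathbb E\,H^D_{\max}(G)\le2w(E)+O(\mathrm{MLA}(G)/q)\le(1+O(1/q))\,\mathrm{OPT}(G).$$

## 4. A matching lower bound

For a weighted graph, let $\mu(S)$ be the fraction of the total degree in $S$. The *expansion* of $S$ is the fraction of its degree that leaves $S$. SSEH (Raghavendra & Steurer, 2010) states that for every $\eta>0$ there is $\mu_0>0$ for which the following cases are NP-hard to distinguish: some set of measure $\mu_0$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

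**Theorem 4.1.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. There is $c'>0$ such that the following holds for every sufficiently small fixed $\epsilon>0$. No polynomial-time algorithm always outputs an HOC graph with level overlap or antichain overlap at most $\epsilon$ and*
$$H^D_{\min}(G)\le(c'/\epsilon)\,\mathrm{OPT}(G).$$
*If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the same holds for randomized algorithms and expected cost.*

There is no restriction on the number of levels or on the width. The proof, in Appendix B, uses graphs that either have a tree of cost $O(\epsilon^2n)$ or have only balanced cuts too heavy to be covered by overlap $\epsilon$.

## 5. Conclusions and future work

**Conclusions.** Under SSEH, the best factor achievable against the optimal tree with overlap $\epsilon$ is $\Theta(1/\epsilon)$, and nearly linear time suffices to achieve it. The results are asymptotic. Our constants are large and have not been optimized.

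**Future work.** Our benchmarks are trees and interval hierarchies. We do not determine the approximability of the optimum over all HOC graphs of a given width or overlap. It also remains open whether antichain overlap $\epsilon$ and a bound on $H^D_{\max}$ can be obtained together.

## A. Supplements to the algorithms

### A.1. Proof of Lemma 3.2

Let $L$ be the Laplacian of $F$, and let $\Pi$ project onto $\mathbf 1^\perp$. We use the following case of Orecchia et al. (2012, Theorem 3.2). Let $M$ be symmetric and diagonally dominant with nonnegative diagonal. Then $e^{-\Pi M\Pi}y$ can be computed to error $\gamma\|y\|$ in time $\tilde O((\mathrm{nnz}(M)+N)\log(2+\|M\|))$, where $\tilde O$ also hides powers of $\log(1/\gamma)$.

Let $W$ be the total weight of $F$. If $W=0$, any bisection suffices. Otherwise $W/N^2\le\Psi(F)\le W$, so one of $O(\log N)$ guesses $b=W2^{-i}$ satisfies $\Psi(F)\le b\le2\Psi(F)$. We generate candidates for all guesses and return the one of least energy. The indicator of a bisection is always a candidate, and its energy is at most $N^2\Psi(F)$. It therefore suffices to find energy $O(b)$ for the correct guess with probability $1-N^{-2}$.

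**The iteration.** Put $J=\lceil10\ln N\rceil$, $\tau=JN/(320b)$ and $A_0=\tau L$. Define
$$Z_t=\operatorname{tr}(\Pi e^{-A_t}\Pi),\qquad X_t=\Pi e^{-A_t}\Pi/Z_t .$$
For $t<J$, estimate the diagonal of $X_t$ and choose a set $U_t$ such that
$$\{v:X_t(v,v)>240/N\}\subseteq U_t\subseteq\{v:X_t(v,v)>60/N\}.$$
Then $|U_t|\le N/60$. Set $P_t=\Pi\operatorname{diag}(\mathbf 1_{U_t})\Pi$ and $A_{t+1}=A_t+P_t$.

Center and normalize an ordering that attains $\Psi(F)$. This gives a unit vector $x\perp\mathbf 1$ with $x_v^2\le3/N$ and $x^\top Lx\le16b/N$. For $t\le J$ we get $x^\top A_tx\le J/20+t/20$, and so
$$Z_t\ge e^{-J/10}.\tag{8}$$
The entropy $-\operatorname{tr}(X_t\ln X_t)$ equals $\operatorname{tr}(A_tX_t)+\ln Z_t$ and is at most $\ln N$. Hence $\tau\operatorname{tr}(LX_t)\le J/5$, that is,
$$\operatorname{tr}(LX_t)\le64b/N.\tag{9}$$

Suppose $\operatorname{tr}(P_tX_t)\ge1/2$ for all $t<J$. We have $e^{-P_t}\preceq I-(1-1/e)P_t$. The Golden–Thompson inequality on $\mathbf 1^\perp$ then gives $Z_{t+1}\le e^{-0.3}Z_t$. So $Z_J\le Ne^{-0.3J}\le e^{-0.2J}$, contradicting (8). Fix $t$ with $\sum_{v\in U_t}X_t(v,v)=\operatorname{tr}(P_tX_t)<1/2$.

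**Rounding.** Let the vectors $y_v$ have Gram matrix $NX_t$, and put $C=V(F)\setminus U_t$. Then $\sum_{v\in C}\|y_v\|^2\ge N/2$. Since $\sum_vy_v=0$, we also have
$$\Big\|\sum_{v\in C}y_v\Big\|^2=\Big\|\sum_{v\in U_t}y_v\Big\|^2\le N^2/60 .$$
Thus
$$\sum_{u,v\in C}\|y_u-y_v\|^2\ge|C|N-N^2/30\ge0.95N^2 .$$
Each term is at most $960$. So at least $c_1N^2$ ordered pairs have squared distance at least $1/2$, where $c_1=1/2200$.

Let $g$ be a centered Gaussian vector with covariance $NX_t$. Each of these pairs has $|g_u-g_v|\ge1/4$ with probability at least $1/2$. With probability at least $c_1/4$, therefore, at least $c_1N^2/4$ ordered pairs are this far apart. By (9) and Markov's inequality, with probability at least $c_1/8$ we have in addition $\mathcal E_F(g)\le512b/c_1$.

Put $c=c_1/16$. Let $a$ and $a'$ be the $\lceil cN\rceil$-th smallest and largest entries of $g$. Fewer than $4cN^2=c_1N^2/4$ ordered pairs involve an entry outside $[a,a']$. So $a'-a\ge1/4$ on the event above. Let $f$ be $(g-a)/(a'-a)$, clipped to $[0,1]$. It takes both endpoint values on at least $cN$ vertices, and $\mathcal E_F(f)\le16\mathcal E_F(g)=O(b)$. We draw $O(\log N)$ samples for every $t$, and keep a candidate whenever $a<a'$.

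**Implementation.** Up to a scalar, a sample is $e^{-A_t/2}\Pi$ applied to a standard Gaussian vector. Averaging the squared entries of $O(\log N)$ samples estimates every diagonal entry of $\Pi e^{-A_t}\Pi$ within $10\%$ with high probability. This suffices to choose $U_t$.

The cited theorem applies with $\|M\|=N^{O(1)}$, because $b\ge W/N^2$. By (8), $Z_t\ge N^{-O(1)}$. So inverse-polynomial accuracy makes the error in each normalized sample an arbitrarily small inverse polynomial. Such errors are absorbed by the slack in the choice of $U_t$ and by the gap $a'-a$. They also preserve $\mathcal E_F(g)=O(b)$, since $W\le N^2b$. ∎

### A.2. Proof of Lemma 3.3

Give each coordinate $S$ an independent exponential variable $\xi_S$ of mean $1$. For an input $x$, put $a_S=x(S)/\sqrt{\xi_S}$, and let $S^*$ maximize $a_S$. Define
$$z(S)=\max\{a_S/a_{S^*}-\tfrac12,\ 0\},\qquad Y(x)=z/\|z\| .$$

Let $p_S=x(S)^2$. The variables $\xi_S/p_S$ are exponential with rates summing to $1$. Their minimum $\lambda$ has mean $1$ and is independent of $S^*$, and $\Pr[S^*=S]=p_S$. Coordinate $S$ lies in $\operatorname{supp}z$ exactly when $\xi_S/p_S<4\lambda$. Given $\lambda$ and $S^*\ne S$, this has probability at most $3\lambda p_S$ by memorylessness. Hence
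$$\Pr[z(S)>0]\le4p_S,\qquad\mathbb E\big[|\operatorname{supp}z|\ \big|\ S^*\big]\le4.\tag{10}$$

Now move $x$ to $x'$ at unit speed along the shortest spherical arc. The arc consists of nonnegative vectors, and its length is at most $\frac\pi2\|x-x'\|$. For fixed $\xi$, the vector $z$ is Lipschitz along it. At an interior point, put $r_S=\dot x(S)/x(S)$ on the support, so that $\sum_Sp_Sr_S^2=1$. Almost surely,
$$|\dot z(S)|\le\mathbf 1_{z(S)>0}\,|r_S-r_{S^*}| .$$
By (10), $\mathbb E\|\dot z\|^2\le2\cdot4+2\cdot4=16$. Since $\|z\|\ge1/2$, the derivative of $Y$ has expected squared norm at most $64$. Integrating and applying Cauchy–Schwarz gives
$$\mathbb E\|Y(x)-Y(x')\|^2\le64(\pi/2)^2\|x-x'\|^2\le160\|x-x'\|^2 .\qquad∎$$

### A.3. Proof of Theorem 3.6

Throughout, $X$ denotes a node of $T$ and its set without guests, while $V(X)$ includes the guests.

**Thresholds and time.** A threshold violating (7) lies in an open interval $I$ that contains more than $4|A||I|$ values of $f$. Any finite family of such intervals has a subfamily with the same union that covers no point more than twice. That subfamily has total length below $1/2$. So a draw succeeds with probability at least $1/2$.

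An accepted $\theta$ is not a value of $f$, and both children have at least $c|A|$ vertices. Thus $T$ has depth $O(\log n)$. Sorting suffices to check (7) and select the guests. Each depth takes expected time $\tilde O(m+n)$.

**Structure.** We have $\Gamma(A_0)\subseteq A$ and $\Gamma(A_1)\subseteq\Gamma(A)$. So the sets $V(X)$ are nested along $T$, and step 4 yields an HOC graph with exactly these leaf sets. Bottom nodes are disjoint and have at least $n/k$ vertices each, so the width is at most $k$. In an antichain, the sets $X$ and the leaves are pairwise disjoint. Since $|V(X)|\le(1+\epsilon)|X|$, the antichain overlap is at most $\epsilon$.

**Which MCAs matter.** For $v\in V(X)$, we claim that
$$n^{-4\kappa(v,X)}\le\sum_{P}n^{-4\kappa(v,P)}\le n\cdot n^{-4\kappa(v,X)},$$
where $P$ ranges over the parents of $v$ in the subtree of $X$. There are between $1$ and $n$ such parents. If $v\in X$, one of them is the bottom node containing $v$, which has $\kappa=0$. If $v\notin X$, all have $\kappa(v,P)=\kappa(v,X)$. This proves the claim.

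Fix an edge $uv$, and put $K(X)=\kappa(u,X)+\kappa(v,X)$. Call an MCA *dominant* if it minimizes the integer $K$ among MCAs. By the claim, any other MCA has $\beta^X_{uv}\le n^{-2}$. There are at most $n$ MCAs, so the non-dominant ones contribute at most $w(u,v)$ to the cost.

Let $A$ be the lowest node with $u,v\in A$. No proper ancestor of $A$ is an MCA. If $A$ is a bottom node, it is the only MCA with $K=0$, and the edge costs $O(n/k)$ per unit weight.

Otherwise, say $u\in A_0$ and $v\in A_1$. An MCA $X\ne A$ is of one of three kinds.

- $X$ is in the subtree of $A_0$. Then $K(X)\le2|A_0|+|A_1|<2|A|$.
- $X$ is in the subtree of $A_1$. Then $2|A|\le K(X)\le4|A|$.
- $X$ is incomparable with $A$. Let $B$ be their lowest common ancestor. Then $K(X)=4|B|$ if $A\subseteq B_0$, and $K(X)=2|B_1|$ if $A\subseteq B_1$. In both cases, $K(X)\ge2|A|$ and $K(X)\ge2c|X|$.

Some MCA lies in the subtree of $A$, and $K(A)=0$. So every dominant MCA $X$ has $K(X)\le4|A|$, and hence
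$$|V(X)|\le2|X|\le4|A|/c.\tag{11}$$

Suppose in addition that $u,v\in V(Y)$ for some $Y$ on the path of $A$. Then $A$ is not an MCA, and an MCA of the first kind exists. So every dominant MCA is of the first kind. Within the subtree of $A_0$, only nodes on the path of $A$ can contain $v$. The dominant MCA is therefore the lowest path node containing both endpoints. Its size is at most $2|Y|$.

**Cost.** Let $f,\theta$ be those used to split $A$, and put $\Delta=|f(u)-f(v)|$. Both endpoints are within $\Delta$ of $\theta$. Put $s=8\Delta|A|/\epsilon$. By (7), both endpoints belong to $\Gamma(Y)$ for every $Y$ on the path of $A$ with $|Y|\ge s$.

If $|A_0|\ge s$, take the lowest such $Y$. Either $Y$ is a bottom node or $|Y|<s/c$. If $|A_0|<s$, then $|A|<s/c$, and we use (11). In all cases the edge costs
$$O(n/k+\Delta|A|/\epsilon)$$
per unit weight.

Given $A$ and $f$, an edge of $G[A]$ is separated at $A$ with probability at most $2\Delta$. By Lemma 3.2 and (1),
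$$\mathbb E\,H^D(G)=O\Big(\frac{nw(E)}k\Big)+O\Big(\frac1\epsilon\Big)\,\mathbb E\sum_ew(e)\sum_{A\supseteq e}|A|\min\Big\{1,\frac{\pi_e^2}{|A|^2}\Big\}.$$
The sets $A\supseteq e$ form a chain whose sizes decrease by a factor $1-c$ or faster. By Property 2.4, the inner sum is $O(\pi_e)$. ∎

### A.4. Proofs of Corollaries 3.7 and 3.8

*Proof of Corollary 3.7.* Compute the vectors of Proposition 3.4, and draw $\phi_1,\dots,\phi_h$ without rejection. Let level $t$ of $T$ group the vertices by $(\lfloor\phi_1\rfloor,\dots,\lfloor\phi_t\rfloor)$, and attach the leaves below level $h$. Build $T'$ from the same vectors with independent draws.

Fix an edge $uv$, with $\ell_i$ as before. The function $\lfloor\phi_i\rfloor$ separates it with probability at most $8\rho\sqrt{\ell_i}$. If one tree never separates it, the edge pays at most $|N_h(u)|$ for that tree. Otherwise, let $i\le j$ be the first separating indices in the two trees. The edge pays at most $|N_{j-1}(u)|$ for the tree with index $j$.

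By independence and (4), the expected payment is at most
$$16+2\sum_{i\le j}(8\rho)^2\sqrt{\ell_i\ell_j}\cdot8s_{j-1}.$$
Since $s_j\sqrt{\ell_i\ell_j}\le\rho^{(i-j)/2}(s_i\ell_i+s_j\ell_j)$, this is $O(1+\sum_is_i\ell_i)$. Apply Proposition 3.4(c) and Property 2.3. ∎

*Proof of Corollary 3.8.* We use the standard covering of pairs by two color classes (cf. Yakunin et al., 2025). Run Algorithm 1 with $\epsilon=1$, and color the vertices independently and uniformly with $q$ colors. For each pair of colors, take a copy of $D$ restricted to the vertices of those colors, deleting empty nodes. Identify the leaves of the copies and add a new root. Each vertex appears in $q-1$ copies, which gives the bounds on level size and time.

Every MCA of an edge $e$ is now the restriction of an MCA in $D$, so it lies in $N(e)$. With probability $1/q$ the endpoints share a color, and we charge $|N(e)|$. Otherwise only one copy contains both, and the restriction of $N(e)$ to it has expected size at most $2+2|N(e)|/q$. The expected charge is at most $2+3|N(e)|/q$. The result follows from (6) and $2w(E)\le\mathrm{OPT}(G)$. ∎

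## B. Supplements to the lower bound

**Lemma B.1.** *Let $n>10$, and let $D$ have level overlap or antichain overlap at most $\epsilon$. There are sets $S,Q\subseteq V$ with $n/10\le|S|\le n/5$ and $|Q|\le2\epsilon n$ such that every common ancestor of $u\in S\setminus Q$ and $v\notin S$ has size at least $n/10$.*

*Proof.* For antichain overlap, take the maximal nodes among those of size below $n/10$, leaves included. They form an antichain that covers $V$. Let $Q$ be the set of vertices covered more than once. Form $S$ by adding members of the antichain until their union has size at least $n/10$.

A common ancestor of size below $n/10$ lies below a member containing $u$. That member is unique and is contained in $S$, so it cannot contain $v$.

For level overlap, let $t$ be the deepest level with a node $X$ of size at least $n/10$. Form $S$ in the same way from the children of $X$. Let $Q$ be the set of vertices covered more than once on level $t$ or on level $t+1$.

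Every path from $u$ to the root passes through the unique level-$(t+1)$ node containing $u$, and then through $X$. The former node is contained in $S$. So a common ancestor of $u$ and $v$ is $X$ or an ancestor of $X$. ∎

*Proof of Theorem 4.1.* View a weighted graph on a set $U$ as a symmetric distribution on pairs $(a,b)$, with marginal $\mu$. Raghavendra et al. (2012, Theorem 3.5) prove that under SSEH, for all $q\in\mathbb N$ and $\eta,\gamma>0$, it is NP-hard to distinguish the following cases.

- There are $q$ disjoint sets of measure $1/q$, each of expansion at most $\eta+o(\eta)$.
- Every $S\subseteq U$ has expansion at least $\Phi_{1-\eta/2}(\mu(S))-\gamma/\mu(S)$.

Here $\Phi_{1-\eta/2}(p)$ is the expansion of a Gaussian half-line of measure $p$ under correlation $1-\eta/2$. It is $\Omega(\sqrt\eta)$ for $p\le1/2$.

Following Charikar & Chatziafratis (2017), take $q=\lceil1/\eta\rceil$ and $\gamma$ small. For all sufficiently small $\eta\le0.01$, the two cases give the following, with an absolute constant $c_2>0$.

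- **Yes:** $U$ has a partition into parts of measure at most $\eta$ that separates $(a,b)$ with probability at most $2\eta$.
- **No:** every set of measure in $[1/20,1/4]$ separates $(a,b)$ with probability at least $c_2\sqrt\eta$.

**The instance.** Put $M=\lceil|U|/\eta\rceil$, and replace each $a\in U$ by $\lceil M\mu(a)\rceil$ copies. The number of vertices satisfies $M\le n\le(1+\eta)M$. Draw $(a,b)$ and then independent uniform copies of $a$ and $b$. For $u\ne v$, let $w(u,v)$ be the probability of drawing the unordered pair $\{u,v\}$. The resulting graph $G$ has total weight at most $1$ and weighted degrees at most $2/M\le4/n$.

**Yes case.** Each part has at most $\eta M+|U|\le2\eta n$ copies. A tree that first splits $V$ into these parts shows that $\mathrm{OPT}(G)\le4\eta n$.

**No case.** Let $n/10\le|S|\le n/5$, and let $f(a)$ be the fraction of the copies of $a$ that lie in $S$. Then
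$$0.09\le(|S|-|U|)/M\le\mathbb E_\mu f\le|S|/M\le0.21,$$
and
$$w(S,V\setminus S)=\mathbb E\big[f(a)(1-f(b))+f(b)(1-f(a))\big].$$
Put $S'=\{a:f(a)\ge1/2\}$. The expression in brackets is at least $|f(a)-\mathbf 1_{S'}(a)|$. So either the cut has weight at least $0.04$, or $\mu(S')\in[1/20,1/4]$. The same expression is at least $1/2$ whenever $S'$ separates $a$ and $b$. In either case, $w(S,V\setminus S)\ge c_3\sqrt\eta$ for an absolute constant $c_3>0$.

Choose $\eta=(16\epsilon/c_3)^2$, and apply Lemma B.1 to any $D$ with overlap at most $\epsilon$. The cut of $S$ has weight at least $16\epsilon$. The edges meeting $Q$ have weight at most $8\epsilon$. Hence $H^D_{\min}(G)\ge0.8\,\epsilon n$.

In the Yes case, $\mathrm{OPT}(G)\le1024\epsilon^2n/c_3^2$. So for $c'=c_3^2/4096$, an algorithm as in the theorem has $H^D_{\min}(G)\le\epsilon n/4$. Evaluating $H^D_{\min}$ on its output distinguishes the two cases. For a randomized algorithm, Markov's inequality gives success probability above $2/3$. ∎
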